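# Posterior Consistency in Compact Weibull Mixture Models for Censored Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accelerated failure time model for right censored data is considered, in which the baseline distribution is a Dirichlet mixture of Weibull distributions. Ghosh and Ghosal (2006) showed that the posterior distribution of the shape, the regression coefficients and the mixing distribution is consistent when the covariates are bounded and absolutely continuous and the prior has a compact support containing the true value. A short and self-contained proof is given, which uses no tests, entropy bounds, Kullback-Leibler neighborhoods or uniform law of large numbers. The convergence obtained is exponentially fast. It holds under any conditionally independent censoring that does not remove every subject at time zero. An example shows that consistency can fail if the support of the base measure reaches zero.

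## 1. Introduction

In an accelerated failure time (AFT) model, covariates act by rescaling time. The regression coefficients are therefore easy to interpret, even if the baseline distribution is unknown. Ghosh and Ghosal (2006) modeled the baseline as a scale mixture of Weibull distributions, with a Dirichlet process prior (Ferguson, 1973) on the mixing distribution. Their main theorem states that, under compactness assumptions, the posterior based on censored data is consistent for all the parameters. Related results for uncensored finite mixtures had been obtained by Ishwaran (1998).

The original proof rests on the theory of Schwartz (1965). Identifiability is quoted from Heckman and Singer (1984), and the topology of the parameters is shown to agree with the $L_1$ topology of the densities. Kullback-Leibler neighborhoods are shown to have positive prior mass, by an argument whose last part is taken from Ghosal et al. (1999). A general theorem based on tests or entropy then gives the result. Wu and Ghosal (2008) treated other semiparametric models within Schwartz's theory, and Bariletto et al. (2025) gave a direct passage from weak consistency to consistency of the parameters. These approaches also need tests and Kullback-Leibler neighborhoods.

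An older approach is the covering argument of Wald (1949). It was extended to maximum likelihood estimation of mixing distributions by Kiefer and Wolfowitz (1956), and applied to duration models by Heckman and Singer (1984). Bayesian versions are given by Berk (1966), Ghosh and Ramamoorthi (2003, Section 1.3) and Miller (2021, Theorem 3). On compact spaces, the last two work with uniform convergence or equicontinuity of the averaged log likelihood.

Our proof follows this older approach, and the general principle behind it (Theorem 2) is not new. The contribution of this article is a complete proof of the theorem of Ghosh and Ghosal, under their compactness assumptions, in which (a) the numerator and denominator of the posterior are handled together by a single real random walk, (b) one bound on the logarithm of the Weibull kernel is the only estimate of the likelihood, and (c) identifiability under censoring is proved in a few lines from the density near time zero. No consistency or identifiability theorem is quoted.

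The model is described in Section 2, and the theorem is stated and discussed in Section 3. Appendix A contains the entire proof. Appendix B, which the proof does not use, gives an example concerning the compactness assumption.

## 2. Weibull Mixture AFT Model

Let $(T_i,C_i,Z_i)$, $i\ge1$, be independent copies of $(T,C,Z)$, where $T\in(0,\infty)$ is a failure time, $C\in[0,\infty]$ is a censoring time and $Z\in\mathbb R^d$ is a covariate. For each subject we observe
$$X=\min(T,C),\qquad \Delta=I(T\le C),\qquad Z .$$
Censoring is noninformative: $T$ and $C$ are independent given $Z$, and the law of $(Z,C)$ does not involve the parameter.

The parameter is $\theta=(\alpha,\beta,H)$, where $\alpha>0$, $\beta\in\mathbb R^d$ and $H$ is a distribution on $(0,\infty)$. Throughout we write
$$w=(\mu e^{z^T\beta})^{-\alpha}.$$
Given $Z=z$, the survival function and density of $T$ are
$$S_\theta(t|z)=\int e^{-wt^\alpha}\,dH(\mu),\qquad p_\theta(t|z)=\alpha t^{\alpha-1}\int w\,e^{-wt^\alpha}\,dH(\mu). \tag{1}$$

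Under the prior $\Pi$, the pair $(\alpha,\beta)$ has distribution $\pi$. Independently, $H$ is a Dirichlet process with precision $M>0$ and base measure $H_b$. The log likelihood of one subject is
$$\ell(\theta)=\Delta\log p_\theta(T|Z)+(1-\Delta)\log S_\theta(X|Z).$$
This depends only on the observed data, since $T=X$ when $\Delta=1$. With $\ell_i$ denoting its value for subject $i$, the posterior is
$$\Pi_n(d\theta)\ \propto\ \exp\Big\{\sum_{i=1}^n\ell_i(\theta)\Big\}\,\Pi(d\theta). \tag{2}$$

## 3. Consistency of the Posterior

Suppose that the data follow (1) with true value $\theta_0=(\alpha_0,\beta_0,H_0)$, and let $P$ and $E$ refer to this distribution. We make two assumptions on the covariates and the censoring.

**(A1)** $Z$ is bounded.

**(A2)** $P(C>0)>0$, and the law of $Z$ given $C>0$ is not concentrated on an affine hyperplane.

**Theorem 1.** *Assume* (A1) *and* (A2). *Let the support $\Gamma$ of $\pi$ be a compact subset of $(0,\infty)\times\mathbb R^d$ containing $(\alpha_0,\beta_0)$. Let the support $J$ of $H_b$ be a compact subset of $(0,\infty)$ containing the support of $H_0$. Then for every $\varepsilon>0$ and every weak neighborhood $\mathcal N$ of $H_0$ there is a $\kappa>0$ such that, almost surely,*
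$$\Pi_n\{|\alpha-\alpha_0|<\varepsilon,\ |\beta-\beta_0|<\varepsilon,\ H\in\mathcal N\}\ \ge\ 1-e^{-\kappa n}\quad\text{for all large } n .$$

This contains Theorem 1 of Ghosh and Ghosal (2006), which asserts convergence to one without a rate. Their covariates are absolutely continuous, so every hyperplane has probability zero. Here discrete covariates are also allowed, and the origin need not be in the support of $Z$.

Two conventions of that paper have been made explicit. First, it states no conditions on $C$, but its likelihood is that of noninformative censoring with observed covariates. The condition $P(C>0)>0$ cannot be avoided, since otherwise the posterior equals the prior. The law of $C$ may have atoms or bounded support, and may depend on $Z$. Second, compactness refers to the domain $(0,\infty)$ of the Weibull shape and scale, as the original proof requires. Appendix B shows that the statement becomes false if $J=[0,1]$ is admitted.

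The proof is in Appendix A. Its tools are dominated convergence, the strong law for real random variables, the Weierstrass approximation theorem, and the weak compactness of the set of distributions on $J$.

Several of its ideas are borrowed. The continuity argument in Lemma 1, and a version of its bound for the tails, occur in Ghosh and Ghosal (2006). Identification from short durations, used in Lemma 2, is familiar from mixed proportional hazard models; see Elbers and Ridder (1982), Honoré (1990) and Ridder and Woutersen (2003). Lemma 3 is the standard support property of the Dirichlet process (Ferguson, 1973; Ghosh and Ramamoorthi, 2003, Chapter 3), and is proved for completeness.

## References

Bariletto, N., Flores, B. and Walker, S. G. (2025). Posterior consistency in parametric models via a tighter notion of identifiability. arXiv:2504.11360.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51–58.

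Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* **49**, 403–409.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27**, 143–158.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics*. Springer, New York.

Ghosh, S. K. and Ghosal, S. (2006). Semiparametric accelerated failure time models for censored data. In *Bayesian Statistics and Its Applications* (S. K. Upadhyay, U. Singh and D. K. Dey, eds.). Anamaya, New Delhi.

Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. *Econometrica* **52**, 271–320.

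Honoré, B. E. (1990). Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* **58**, 453–473.

Ishwaran, H. (1998). Exponential posterior consistency via generalized Pólya urn schemes in finite semiparametric mixtures. *Ann. Statist.* **26**, 2157–2178.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**. arXiv:1907.09611.

Ridder, G. and Woutersen, T. M. (2003). The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* **71**, 1579–1589.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahr. Verw. Gebiete* **4**, 10–26.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.

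Wu, Y. and Ghosal, S. (2008). Posterior consistency for some semi-parametric problems. *Sankhyā Ser. A* **70**, 267–313.

## Appendix A: Proof of the Main Result

We begin with a form of the Wald-Berk principle. Its proof compares a ball around a false parameter directly with a ball around the true one.

**Theorem 2.** *Let $\ell,\ell_1,\ell_2,\ldots$ be i.i.d. random continuous functions on a compact metric space $\Theta$, let $\Pi$ be a prior on $\Theta$, and define $\Pi_n$ by* (2). *Suppose that*

*(i) $\sup_\theta|\ell(\theta)|\le G$ for some integrable $G$;*

*(ii) $E\ell(\theta)<E\ell(\theta_0)$ for all $\theta\ne\theta_0$;*

*(iii) every neighborhood of $\theta_0$ has positive prior mass.*

*Then for every open set $\mathcal U\ni\theta_0$ there is a $\kappa>0$ such that, almost surely, $\Pi_n(\mathcal U^c)\le e^{-\kappa n}$ for all large $n$.*

*Proof.* Fix $\theta\neq\theta_0$. Let $B$ and $B_0$ be the open balls of radius $r$ around $\theta$ and $\theta_0$, and put
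$$D=\inf_{B_0}\ell-\sup_{B}\ell .$$
This is measurable because $\ell$ is continuous and $\Theta$ is separable. We have $|D|\le2G$, and $D\to\ell(\theta_0)-\ell(\theta)$ as $r\downarrow0$. By (ii) and dominated convergence, we may fix $r$ so that $ED>0$. With $D_i$ defined in the same way from $\ell_i$,
$$\Pi_n(B)\le\frac{\exp\{\sum_{i\le n}\sup_B\ell_i\}}{\Pi(B_0)\exp\{\sum_{i\le n}\inf_{B_0}\ell_i\}}=\frac{e^{-(D_1+\cdots+D_n)}}{\Pi(B_0)} .$$
By (iii) and the strong law, the right side is $e^{-nED+o(n)}$ almost surely. Finitely many such balls $B$ cover the compact set $\mathcal U^c$. Take $\kappa>0$ smaller than each of the corresponding means $ED$. □

Now let $\Theta$ be the set of $(\alpha,\beta,H)$ with $(\alpha,\beta)\in\Gamma$ and $H(J)=1$. It is compact and metrizable in the product of the Euclidean and weak topologies, it contains $\theta_0$, and $\Pi(\Theta)=1$. Under the assumptions of Theorem 1, each condition of Theorem 2 takes one lemma.

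**Lemma 1.** *The function $\ell$ is continuous on $\Theta$ and satisfies* (i).

*Proof.* By (1), with $w$ evaluated at $z=Z$,
$$e^{\ell(\theta)}=\int k\,dH,\qquad k=(\alpha wT^{\alpha-1})^{\Delta}\,e^{-wX^\alpha}.$$
By compactness and (A1), both $\alpha$ and $w$ lie between positive constants. If $A$ is the largest value of $\alpha$, then $X^\alpha\le1+T^A$. Hence, for a constant $K$,
$$|\log k|\le G:=K(1+|\log T|+T^A).$$
An average of numbers in $[e^{-G},e^G]$ lies in that interval, so $|\ell(\theta)|\le G$. Also $EG<\infty$, since $p_{\theta_0}(t|z)\le K't^{\alpha_0-1}\exp(-t^{\alpha_0}/K')$ for a constant $K'$.

For fixed data, $k$ is uniformly continuous in $(\alpha,\beta,\mu)\in\Gamma\times J$. If $\theta_\nu\to\theta$ and $k_\nu$ is the corresponding kernel, then
$$|e^{\ell(\theta_\nu)}-e^{\ell(\theta)}|\le\sup_{J}|k_\nu-k|+\Big|\int k\,d(H_\nu-H)\Big|\to0 .\qquad\square$$

**Lemma 2.** *If $\theta\ne\theta_0$, then $E\ell(\theta)<E\ell(\theta_0)$.*

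*Proof.* Let $R=e^{\ell(\theta)-\ell(\theta_0)}$. By conditional independence, and with $S_\theta(\infty|z)=0$,
$$E(R\mid Z,C)=\int_0^Cp_\theta(t|Z)\,dt+S_\theta(C|Z)=1 .$$
Thus $E\ell(\theta_0)-E\ell(\theta)=E(R-1-\log R)$, which is positive unless $R=1$ almost surely.

Suppose that $R=1$ almost surely. The densities are positive and continuous in $t$, so for almost every value $(z,c)$ of $(Z,C)$ with $c>0$,
$$p_\theta(t|z)=p_{\theta_0}(t|z)\qquad\text{for all }0<t<c. \tag{3}$$
Such pairs exist by (A2). As $t\downarrow0$,
$$p_\theta(t|z)\sim\alpha t^{\alpha-1}e^{-\alpha z^T\beta}m(\theta),\qquad m(\theta)=\int\mu^{-\alpha}dH\in(0,\infty).$$
Comparing exponents in (3) gives $\alpha=\alpha_0$. Comparing coefficients gives $\alpha Z^T(\beta-\beta_0)=\log\{m(\theta)/m(\theta_0)\}$ almost surely on $\{C>0\}$. Hence $\beta=\beta_0$ by (A2).

Now fix one pair $(z,c)$ for which (3) holds. The function $w$ is the same on both sides, so
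$$\int we^{-sw}\,d(H-H_0)=0\qquad\text{for }0<s<c^\alpha .$$
As $w$ is bounded, we may expand in powers of $s$ to get $\int w^j\,d(H-H_0)=0$ for all $j\ge1$. This also holds for $j=0$. Since $w$ is a continuous one-to-one function of $\mu$, polynomials in $w$ are uniformly dense in the continuous functions on $J$, by the Weierstrass theorem. Hence $H=H_0$, and so $\theta=\theta_0$. □

**Lemma 3.** *Every neighborhood of $\theta_0$ has positive prior mass.*

*Proof.* Since $(\alpha_0,\beta_0)\in\Gamma$ and $\Pi$ is a product measure, only $H$ needs attention. A weak neighborhood of $H_0$ contains a set $\{H:\max_j|\int g_j\,d(H-H_0)|<3\delta\}$, for some $\delta>0$ and finitely many continuous $g_j$ with $|g_j|\le1$.

Take a finite subset of $J$, and partition $J$ into cells $I_1,\ldots,I_N$ according to the nearest point of this subset, breaking ties to the left. Choose the subset so fine that each $g_j$ varies by less than $\delta$ on each cell. Then
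$$\Big|\int g_j\,d(H-H_0)\Big|\le2\delta+\sum_{l=1}^N|H(I_l)-H_0(I_l)| .$$
Each cell contains a nonempty relatively open subset of $J$, so $H_b(I_l)>0$. The vector $(H(I_l))_{l\le N}$ is therefore Dirichlet with positive parameters, and its support is the whole simplex. So the last sum is less than $\delta$ with positive probability. □

*Proof of Theorem 1.* The set in Theorem 1 contains an open neighborhood of $\theta_0$ in $\Theta$. By Lemmas 1–3, Theorem 2 applies to this neighborhood. □

## Appendix B: Inconsistency When the Support Reaches Zero

Let $C=\infty$ and let $Z$ be uniform on $[-1,1]$. Take $\pi$ uniform on $[1/4,1]\times[-1,1]$ and $H_b$ uniform on $(0,1)$. Let $\alpha_0=3/4$ and $\beta_0=0$, and let $H_0$ be the law of $e^{-V}$, where $V=e^{1/U}$ and $U$ is uniform on $(0,1)$. All the assumptions of Theorem 1 hold, except that $J=[0,1]$. We show that $\Pi_n(\alpha\ge1/2)\to0$ in probability.

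We may write $Y=\log T=-V+\xi$, where $E|\xi|<\infty$ and $ET<\infty$. Under $\theta$, the conditional density of $Y$ is
$$q_\theta(y|z)=\int\alpha\exp(u-e^u)\,dH(\mu),\qquad u=\alpha(y-\log\mu-z\beta).$$
Note that $\exp(u-e^u)\le\min(1,e^u)\le e^{su}$ for $0\le s\le1$. Thus $q_\theta\le1$, and for $\alpha\ge1/2$ the choice $s=1/(2\alpha)$ gives
$$q_\theta(y|z)\le e^{(y+1)/2}\int\mu^{-1/2}\,dH(\mu).$$
The last integral has prior mean 2. In the numerator of $\Pi_n(\alpha\ge1/2)$, use this bound for the subject with the largest $V_i$, and use $q_\theta\le1$ for the others.

Restrict the denominator to $\{\alpha\le1/3,\ H([1/2,1])\ge1/2\}$, which has positive prior mass. On this set, for $\mu\in[1/2,1]$, we have $u\ge-(|y|+1)/3$ and $e^u\le1+6e^y$. Therefore
$$q_\theta(y|z)\ge\tfrac18\exp(-4/3-|y|/3-6e^y).$$
Combining the two bounds with the strong law for $|\xi_i|$ and $T_i$, we obtain, almost surely,
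$$\log\Pi_n(\alpha\ge1/2)\le-\tfrac12\max_{i\le n}V_i+\tfrac13\sum_{i\le n}V_i+O(n). \tag{4}$$

Let $U_{(1)}<U_{(2)}$ be the two smallest of $U_1,\ldots,U_n$. The pair $(nU_{(1)},nU_{(2)})$ converges in law to the first two points of a unit Poisson process. Hence $1/U_{(1)}-1/U_{(2)}\ge\sqrt n$ with probability tending to one. On this event,
$$\max_{i\le n}V_i\ge e^{\sqrt n},\qquad\sum_{i\le n}V_i\le(1+ne^{-\sqrt n})\max_{i\le n}V_i .$$
The right side of (4) thus tends to $-\infty$ in probability. Since $\alpha_0=3/4$, the posterior is inconsistent.
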